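\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\definedas{\triangleq}
\def\opt{{\mathop{\rm opt}}}
\def\boldl{{\mbox{\boldmath $l$}}}
\def\X{{\mathcal X}}

\begin{document}
\title{Tight Bounds on the Pointwise Redundancy of Coding a Distributed Minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $k$ terminals holds a symbol from an ordered alphabet, and the terminals broadcast bits, deterministically and without error, until the smallest symbol is known. This paper finds the Kraft inequality for this problem. For fixed $k$, as the shortest length grows, the threshold for announcing each symbol $i$ within $l(i)$ bits is $\sum_i 2^{-l(i)}(l(i)/2)^{k-1}/(k-1)! = 1+o(1)$. Minimum maximum pointwise redundancy is determined to within $O(k)$ bits for every $k$ and every source. For fixed $k\geq 2$ and growing entropy, it is confined to an interval of length $1+o(1)$, both ends of which are tight. For two terminals, this interval is one bit below the logarithm of the entropy up to that logarithm. The same case gives the minimum delay of monotone carry circuits whose bit positions have arbitrary integer arrival times, always to within an additive constant, and to within one gate when the entropy is large.
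\end{abstract}

\section{Introduction}

Let $p$ be a probability mass function on $\X=\{1,2,\ldots,n\}$, where $n\geq 2$ and every $p(i)$ is positive. Write $\lg$ for $\log_2$, $\iota(i)\definedas-\lg p(i)$ for self-information, and $H(p)\definedas\sum_i p(i)\iota(i)$ for entropy. A binary prefix code with length vector $\boldl$ exists exactly when the Kraft inequality $\sum_i 2^{-l(i)}\leq 1$ holds. Drmota and Szpankowski \cite{DrSz} minimized, over such vectors, the maximum pointwise redundancy
$$R^*(\boldl,p)\definedas\max_{i\in\X}\,(l(i)-\iota(i)).$$
The minimum lies in $[0,1)$. Baer \cite{Baer08,Baer11} found its exact range in terms of the largest probability, using a Huffman-like algorithm that merges weights $w$ and $w'$ into $2\max(w,w')$.

That rule goes back to Golumbic \cite{Golu}, for whom the code tree was a circuit. Suppose that input $i$ arrives at integer time $\tau(i)$ and that a two-input gate takes one unit of time. Put
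\begin{equation}
W\definedas\sum_{i\in\X}2^{\tau(i)},\qquad p(i)\definedas 2^{\tau(i)}/W.
\label{arrival}
\end{equation}
A tree with leaf depths $\boldl$ then has its output ready at time $\lg W+R^*(\boldl,p)$. Pointwise redundancy thus measures both wasted bits and wasted time. The unit-sized bounds, however, rest on the Kraft inequality, which assumes a single encoder that knows the symbol. Correspondingly, they cover a circuit for the OR of its inputs, but not one for the carry of an addition. Here we find what replaces them when no one encoder knows the symbol to be sent.

Suppose that terminal $a\in\{1,\ldots,k\}$ holds $x_a\in\X$, and that the symbol to be announced is $\min_a x_a$, for example the most urgent of $k$ pending messages. The order of $\X$ is now part of the problem, so $p$ is not assumed to be monotonic. A \textit{$k$-terminal code} is a finite binary tree. Each internal node names one terminal, the \textit{speaker}, together with a yes-or-no question about that terminal's symbol. The answer is broadcast and selects a child. Every input $(x_1,\ldots,x_k)$ must reach a leaf labeled $\min_a x_a$. We call a vector $\boldl$ of positive integers \textit{$k$-feasible} if some code uses at most $l(i)$ bits on every input with minimum $i$, and we define
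$$R_k^*(p)\definedas\min\{R^*(\boldl,p):\boldl\mbox{ is $k$-feasible}\}.$$
For $k=1$ this is the problem of \cite{DrSz,Baer08}.

By the correspondence of Karchmer and Wigderson \cite{KaWi}, the case $k=2$ is essentially that of monotone circuits for the carry bit, also known as AND-OR paths. For equal arrival times, Commentz-Walter's lower bound \cite{Comm} and Grinchuk's construction \cite{Grin} show that the optimal depth is $\lg n+\lg\lg n+O(1)$. For general arrival times, Rautenbach, Szegedy, and Werber \cite{RSW} obtained delay $1.441\lg W+O(1)$; see also \cite{HeSp}. Brenner and Hermann \cite{BrHe} improved this to
$$\lg W+\lg\lg n+\lg\lg\lg n+O(1).$$
The lower bound given by the Kraft inequality is only $\lg W+O(1)$, and the exact algorithm of \cite{BHS} takes exponential time. These results do not say where between the two bounds the optimum lies for given arrival times. We know of no comparable results for $k\geq 3$.

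We show that the role of the Kraft sum is taken by
\begin{equation}
K_k(\boldl)\definedas\sum_{i\in\X}2^{-l(i)}\,\frac{(l(i)/2)^{k-1}}{(k-1)!},
\label{kraft}
\end{equation}
and that, for fixed $k$, the threshold for feasibility tends to $1$ as the shortest length grows. It follows that $R_k^*(p)$ is governed by the $(k-1)$\textsuperscript{th} moment of self-information, regardless of the order of the symbols. In particular, the optimal delay of a monotone carry circuit is $\lg W+\lg(1+H(p))+O(1)$ for all integer arrival times of the bit positions.

Several of our tools have precedents. Binomial counting in a lower bound for the carry appears in \cite{Comm}. For $k=2$, our rule for choosing the speaker is the alternating split of \cite{Grin}. Representing symbols by midpoints of intervals is due to Gilbert and Moore \cite{GiMo}. Bisecting a binomial weight is Berlekamp's method for searching with lies, in the continuous form used in \cite{RMKWS}; logarithms of self-information arise for that search problem in \cite{DFKM}.

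The next section proves the Kraft inequality for $k$ terminals. The last section derives the bounds on $R_k^*(p)$ and on delay, then extends them to $d$\textsuperscript{th} exponential redundancy.

\section{Bounds on the Feasible Lengths}

For integers $m\geq 0$ and $j\geq 1$, let
$$V(m,j)\definedas\binom{m+j-1}{j-1}=\prod_{s=1}^{j-1}\frac{m+s}{s},$$
and let $V(m,0)\definedas 0$. This function is nondecreasing in each argument, $V(m,1)=V(0,j)=1$, and
\begin{align}
&V(m,j)=V(m-1,j)+V(m,j-1)\quad(m,j\geq 1),\label{pascal}\\
&(m+1)^{j-1}/(j-1)!\leq V(m,j)\leq(m+1)^{j-1},\label{size}\\
&\textstyle\sum_{m\geq 0}V(m,j)x^m=(1-x)^{-j}\quad(0<x<1).\label{gf}
\end{align}
We also use Hoeffding's inequality \cite{Hoef}. If $B_t$ is the number of heads in $t$ fair coin tosses and $\Delta\geq0$, then each of the events $B_t\geq t/2+\Delta$ and $B_t\leq t/2-\Delta$ has probability at most $e^{-2\Delta^2/t}$. Throughout,
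$$\lambda\definedas\min_i l(i),\qquad\delta(\lambda)\definedas\sqrt{\ln(\lambda+2)/\lambda},$$
so that $\delta$ is decreasing. Constants in $O_k(\cdot)$ depend only on~$k$.

The first lemma shows that a symbol typically needs many leaves.

\begin{lemma}
If $\boldl$ is $k$-feasible, there are integers $b(i)\geq 0$ such that:
\begin{enumerate}
\item There is a binary prefix code whose $i$\textsuperscript{th} codeword has length $l(i)$ and exactly $b(i)$ zeros.
\item $\sum_i V(b(i),k)\,2^{-l(i)}\leq 1$.
\end{enumerate}
\label{count}
\end{lemma}

\begin{IEEEproof}
Take a code for $\boldl$. By skipping questions whose answers are already determined, we may assume that every node is reached by some input. The inputs reaching node $v$ form a product $A_1(v)\times\cdots\times A_k(v)$. If $a$ speaks at $v$, call the edge taken when $x_a=\max A_a(v)$ \textit{high} and the other edge \textit{low}. Let $z(v)$ be the number of low edges from the root to $v$, and let $b(i)$ be the least value of $z$ over leaves labeled~$i$.

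For the first property, choose for each $i$ a leaf attaining $b(i)$. Write its path with $0$ for low and $1$ for high, and pad it with ones to length~$l(i)$.

For the second, fix $i$. Call a pair $(v,S)$, where $S$ is a nonempty set of terminals, a \textit{position} if $i\in A_a(v)$ for all $a\in S$ and $\max A_a(v)\geq i$ for all $a$. We claim that, if $m\definedas b(i)-z(v)\geq 0$, then the subtree at $v$ has at least $V(m,|S|)$ leaves labeled~$i$.

We use induction on $m+|S|$. Give symbol $i$ to the terminals in $S$, and give $\max A_a(v)$ to every other terminal $a$. This input passes through $v$ to a leaf labeled $i$, which settles the cases $m=0$ and $|S|=1$. Otherwise, by the definition of $b(i)$, its path takes a low edge below $v$. Let $a$ be the speaker at the first such edge, and let $v_0$ and $v_1$ be the low and high children there. A terminal outside $S$ holds the maximum of its set at every node of the path below $v$, so it takes only high edges. Hence $a\in S$.

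The pair $(v_0,S)$ is a position because our input reaches $v_0$. The pair $(v_1,S\setminus\{a\})$ is a position because our input reaches $v_1$ once $x_a$ is raised to the maximum of its current set. Since $z(v_0)=z(v)+1$ and $z(v_1)=z(v)$, these disjoint subtrees contain at least
$$V(m-1,|S|)+V(m,|S|-1)=V(m,|S|)$$
leaves labeled $i$, proving the claim.

At the root, with $|S|=k$, we obtain $V(b(i),k)$ leaves labeled $i$, each of depth at most $l(i)$. The Kraft inequality for the whole tree gives the second property.
\end{IEEEproof}

Next we give a simple construction that works for every~$k$.

\begin{lemma}
If $\sum_i V(l(i),k)\,2^{-l(i)}\leq 1/2$, then $\boldl$ is $k$-feasible.
\label{simple}
\end{lemma}

\begin{IEEEproof}
Let $w(i)\definedas 2^{-l(i)}$. Starting from $0$, lay out consecutive half-open intervals $I_1,\ldots,I_n$, where $I_i$ has length $2w(i)$ and midpoint $y_i$. The code maintains numbers $\theta_1,\ldots,\theta_k$ and $u$ with the following meaning: the symbol of terminal $a$ has midpoint at least $\theta_a$, and the minimum has midpoint less than $u$. Initially every $\theta_a$ is $0$ and $u$ is the right end of $I_n$. Let $\theta\definedas\min_a\theta_a$ and
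$$j(y)\definedas\begin{cases}|\{a:\theta_a\leq y\}|,&y<u,\\0,&y\geq u.\end{cases}$$
Thus $j\geq 1$ exactly on $[\theta,u)$, where it is nondecreasing. The \textit{candidates} are the symbols with $j(y_i)\geq 1$. The minimum is always among them, and the code stops when at most one is left.

The speaker is a terminal $a$ with $\theta_a=\theta$. In a \textit{cut} at $\xi\in[\theta,u]$, it says whether the midpoint of its symbol is less than $\xi$. After ``yes'' we set $u$ to $\xi$, and after ``no'' we set $\theta_a$ to $\xi$. The value $j=j(y)$ changes as follows:
\begin{equation}
\begin{array}{c|cc}
&\mbox{yes}&\mbox{no}\\ \hline
\theta\leq y<\xi&j&j-1\\
\xi\leq y<u&0&j
\end{array}
\label{table}
\end{equation}

At depth $t$, give candidate $i$ the \textit{mass}
\begin{equation}
\int_{I_i}V(l(i)-t,j(y))\,dy.
\label{mass}
\end{equation}
We maintain that $l(i)\geq t$ for every candidate and that the total mass $M$ is at most $2^{-t}$. This holds at the root by hypothesis, and it implies the lemma.

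Suppose that there are at least two candidates. Then $[\theta,u)$ contains at least half of the interval of each candidate $i$, whose mass is therefore at least $w(i)$. Hence $w(i)<2^{-t}$, that is, $l(i)\geq t+1$. Summing over candidates, let
$$L(\xi)\definedas\sum_i\int_{I_i\cap[\theta,\xi)}V(l(i)-t-1,j(y))\,dy.$$
This is continuous, and $L(\theta)=0$. By (\ref{table}), (\ref{pascal}), and monotonicity of $V$, a cut at $\xi$ leaves mass at most $L(\xi)$ after ``yes'' and at most $M-L(\xi)$ after ``no.'' If $L(u)\geq 2^{-t-1}$, cut where $L(\xi)=2^{-t-1}$. Otherwise cut at $u$, which leaves mass at most $L(u)$ after either answer, since $j$ never increases. In both cases each child has mass at most $2^{-t-1}$.
\end{IEEEproof}

For long lengths this loses a factor of $2^k$ against (\ref{kraft}). A factor of $2^{k-1}$ comes from allowing for $l(i)$ answers of ``yes,'' when a typical path has only half as many. The last factor of $2$ comes from the use of midpoints. The next construction removes the first loss by sending no mass along atypical paths. It removes the second by paying for a symbol's interval only in the last few steps, by which time most of that symbol's leaves have been accounted for.

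\begin{lemma}
For each $k\geq 2$ there is a constant $C$ such that, for all sufficiently large $\lambda$, the condition $K_k(\boldl)\leq 1/(1+C\delta(\lambda))$ implies that $\boldl$ is $k$-feasible. Within the same lengths, the code also identifies all terminals holding the minimum.
\label{sharp}
\end{lemma}

\begin{IEEEproof}
We keep $w(i)$, $y_i$, $\theta_a$, $u$, $j$, the speaker, and cuts as above, but give $I_i$ length $2^{k+1}w(i)$. The candidates are now the symbols with $j(y_i)\geq 1$ that have not been explicitly discarded. At a node, $t$ is the depth and $z$ is the number of ``yes'' answers so far.

\textit{Capacities}: Let
$$\beta(t)\definedas t/2+\sqrt{(t+\lambda)\ln(t+\lambda)}.$$
Suppose that the answers after state $(t,z)$ were fair coin tosses. Let $\pi(t,z)$ be the probability that the total number of ``yes'' answers would then be at most $\beta(t')$ at every depth $t'$ with $t\leq t'\leq\max_i l(i)$. The \textit{capacity} of a node is
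$$c(t,z)\definedas 2^{-t}\max\left(0,\,\pi(t,z)-\frac{1}{t+\lambda}\right).$$
Hoeffding's inequality gives $\pi(0,0)\geq 1-\sum_{t\geq 1}(t+\lambda)^{-2}$, so $c(0,0)\geq 1-2/\lambda$. For $t<\max_i l(i)$, write $c_0\definedas c(t+1,z+1)$ and $c_1\definedas c(t+1,z)$ for the capacities after ``yes'' and ``no.'' Then $c_0\leq c_1<2^{-t-1}$. If $c(t,z)>0$, then $z\leq\beta(t)$ and $\pi(t,z)$ is the average of its values at the two children, whence
\begin{equation}
c_0+c_1\geq c(t,z)+\eta_t,\quad\eta_t\definedas\frac{2^{-t}}{(t+\lambda)(t+\lambda+1)}.
\label{slack}
\end{equation}

\textit{Masses}: Put
$$\gamma(i)\definedas\lceil(k+3)\lg l(i)\rceil,\quad
q(i)\definedas\lceil\beta(l(i))\rceil+2^{k+1}(\gamma(i)+1).$$
For large $\lambda$ we have $k\leq\gamma(i)<l(i)$ and $q(i)+1\leq l(i)$, and
\begin{equation}
q(i)=(1+O_k(\delta(\lambda)))\,l(i)/2.
\label{budget}
\end{equation}
At a node with at least two candidates, each candidate $i$ has one of three types:
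\begin{itemize}
\item It is \textit{single} if $j(y_i)=1$. Its mass is $w(i)$.
\item It is \textit{early} if $j(y_i)\geq 2$ and $t<l(i)-\gamma(i)$. Its mass is $w(i)V(q(i)-z,j(y_i))$.
\item It is \textit{late} otherwise. Its mass is given by (\ref{mass}).
\end{itemize}
The single candidates precede all other candidates, and only the speaker can hold one. We never cut in the interior of the interval of an early candidate, so $j$ is constant on each such interval.

We maintain that the total mass $M$ is at most $c(t,z)$ at every node with at least two candidates. At the root all symbols are early, and (\ref{budget}) gives $M\leq(1+O_k(\delta(\lambda)))K_k(\boldl)$. For a suitable $C$ this is at most $1-2/\lambda$.

The invariant has several consequences. Since $M>0$, we have $z\leq\beta(t)$, so $q(i)-z\geq k$ for each early candidate. A single candidate has $w(i)<2^{-t}$, so $l(i)\geq t+1$. A late candidate has at least half of its interval in $[\theta,u)$, and thus mass at least $2^kw(i)$. Therefore
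\begin{equation}
l(i)\geq t+1+k\quad\mbox{if $i$ is early or late,}
\label{room}
\end{equation}
the early case following from $\gamma(i)\geq k$. Finally, by (\ref{size}), the mass of an early candidate is at most
\begin{equation}
2^{-t-\gamma(i)}l(i)^{k-1}\leq 2^{-t}l(i)^{-4}\leq\eta_t,
\label{atom}
\end{equation}
because $t+\lambda+1\leq 2l(i)$.

\textit{Changes of type}: It suffices to show that each child has mass at most its capacity when every candidate keeps the formula of its type at the parent. Indeed, in a child with at least two candidates this implies $z\leq\beta(t)$, and then no change of type increases mass. An early candidate that becomes single keeps its mass, since $V(\cdot,1)=1$. A late candidate that becomes single had mass at least $2^kw(i)$. An early candidate that becomes late does so at $t=l(i)-\gamma(i)$, with a constant value $j\geq 2$ on its interval. Its new mass is
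$$2^{k+1}w(i)V(\gamma(i),j)\leq w(i)V(q(i)-z,j).$$
This inequality follows from the product formula for $V$, because $q(i)-z+1\geq 2^{k+1}(\gamma(i)+1)$.

\textit{Stopping}: A node with no candidate is never reached. Suppose that exactly one candidate is left. If it was single at the parent, its holder is known and we stop. Otherwise each terminal says whether it holds that symbol, for which (\ref{room}) at the parent leaves room. If there are several candidates and all are single, the speaker alone holds the minimum. Their weights sum to less than $2^{-t}$, so the speaker finishes with an ordinary prefix code of lengths $l(i)-t$.

At any other node, let $s$ be the total weight of the single candidates. There are two cases.

\textit{Case $s\geq c_0$}: The weights of the single candidates are powers of two, none exceeding $2^{-t-1}$. Taking them in nonincreasing order of weight, we find a subset $Q$ of weight exactly $\min(s,2^{-t-1})$, which is at least $c_0$. The speaker says whether its symbol is in $Q$. After ``yes'' it alone holds the minimum, and it finishes with a prefix code of lengths $l(i)-t-1$. After ``no'' we discard $Q$, which leaves mass at most $M-c_0\leq c_1$.

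\textit{Case $s<c_0$}: Let $\xi_0$ be the right end of the interval of the last single candidate, or $\theta$ if there is none. For $\xi\in[\xi_0,u]$, let
\begin{align*}
L(\xi)\definedas{}&s+\sum_{i\ \rm late}\int_{I_i\cap[\theta,\xi)}V(l(i)-t-1,j(y))\,dy\\
&+\sum_{i\ \rm early}\frac{|I_i\cap[\theta,\xi)|}{|I_i|}\,w(i)V(q(i)-z-1,j(y_i)).
\end{align*}
This is continuous, and $L(\xi_0)=s$. Suppose that $\xi$ is not interior to an early interval. By (\ref{table}), (\ref{pascal}), and monotonicity, a cut at $\xi$ leaves mass at most $L(\xi)$ after ``yes'' and at most $M-L(\xi)$ after ``no.''

If $L(u)\geq c_0$, choose $\xi$ with $L(\xi)=c_0$. If this point is interior to an early interval, move it to the left end of that interval. By (\ref{atom}), we then have $c_0-\eta_t\leq L(\xi)\leq c_0$. By (\ref{slack}), the children of the cut have masses at most $c_0$ and $c_1$.

If $L(u)<c_0$, cut at $u$. The mass after ``no'' is then also at most $L(u)$, and $L(u)<c_0\leq c_1$. For late candidates this follows from monotonicity in $j$. For early ones it follows from
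$$\frac{V(m,j-1)}{V(m-1,j)}=\frac{j-1}{m}\leq 1,\qquad m=q(i)-z.$$

The invariant is thus preserved. Every question above is asked at a depth less than $l(i)$ for all current candidates $i$, so the construction ends, and every leaf labeled $i$ has depth at most~$l(i)$.
\end{IEEEproof}

These lemmas combine into the Kraft inequality for $k$ terminals.

\begin{theorem}
Let $\boldl$ be a vector of positive integers with least entry~$\lambda$.
\begin{enumerate}
\item For every $k\geq 1$, consider
$$\sum_{i\in\X}\binom{l(i)+k-1}{k-1}2^{-l(i)}.$$
If this is at most $1/2$, then $\boldl$ is $k$-feasible. If $\boldl$ is $k$-feasible, then it is at most $12^k$.
\item For every $k\geq 2$ there is a constant $C_k$ with the following properties. If $K_k(\boldl)\leq 1/(1+C_k\delta(\lambda))$, then $\boldl$ is $k$-feasible, by a code that also identifies the holders of the minimum. If $\boldl$ is $k$-feasible, then $K_k(\boldl)\leq 1+C_k\delta(\lambda)$.
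\end{enumerate}
\label{main}
\end{theorem}

\begin{IEEEproof}
\textit{Sufficiency}: This is given by Lemmas~\ref{simple} and~\ref{sharp}. For the finitely many values of $\lambda$ not covered by Lemma~\ref{sharp}, the term with $l(i)=\lambda$ bounds $K_k(\boldl)$ away from zero, so a large $C_k$ makes the hypothesis vacuous.

\textit{Necessity}: Let $\alpha(l)$ be any nonnegative integers, and take $b(i)$ from Lemma~\ref{count}. By its first property, at most $2^l\Pr[B_l<\alpha(l)]$ symbols have $l(i)=l$ and $b(i)<\alpha(l)$. Applying the second property to all other symbols yields
\begin{multline}
\sum_iV(\alpha(l(i)),k)\,2^{-l(i)}\\
\leq 1+\sum_{l\geq\lambda}V(\alpha(l),k)\Pr[B_l<\alpha(l)].
\label{typical}
\end{multline}

For the first part, let $\alpha(l)=\lfloor l/4\rfloor$. The probability in (\ref{typical}) is at most $e^{-l/8}$, so (\ref{gf}) bounds the right-hand side by
$$1+4(1-e^{-1/2})^{-k}\leq 4\cdot 3^k.$$
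Since $l+s\leq 4(\lfloor l/4\rfloor+s)$ for $s\geq 1$, we have $V(l,k)\leq 4^{k-1}V(\alpha(l),k)$, and the bound $12^k$ follows.

For the second part, let $\alpha(l)=\max(0,\lfloor l/2-\sqrt{kl\ln l}\rfloor)$. The probability is now at most $l^{-2k}$, and $V(\alpha(l),k)\leq l^{k-1}$. The right-hand side of (\ref{typical}) is therefore $1+O(1/\lambda)$. By (\ref{size}),
$$\frac{(l/2)^{k-1}}{(k-1)!}\leq(1+O_k(\delta(l)))\,V(\alpha(l),k)$$
for all $l\geq 1$, where for bounded $l$ we use $V\geq 1$. Hence $K_k(\boldl)\leq 1+O_k(\delta(\lambda))$.
\end{IEEEproof}

\section{Bounds on Redundancy and Delay}

For $k\geq 2$, define
\begin{align*}
H_k(p)&\definedas\Big(\sum_i p(i)\iota(i)^{k-1}\Big)^{1/(k-1)},\\
\Lambda_k(p)&\definedas\lg\frac{(H_k(p)/2)^{k-1}}{(k-1)!}.
\end{align*}
Then $H_k(p)\geq H_2(p)=H(p)\geq-\lg p_{\max}$, where $p_{\max}$ is the largest probability.

\begin{theorem}
For every $k\geq 1$ and every $p$,
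\begin{equation}
\Big|R_k^*(p)-\lg\sum_ip(i)\binom{\lceil\iota(i)\rceil+k-1}{k-1}\Big|\leq 6k+4.
\label{allk}
\end{equation}
For fixed $k\geq 2$, uniformly in $n$ and $p$ as $H_k(p)\to\infty$,
\begin{equation}
\Lambda_k(p)-o(1)\leq R_k^*(p)\leq\Lambda_k(p)+1+o(1).
\label{unit}
\end{equation}
Both ends of (\ref{unit}) are approached along sequences of uniform distributions. In the same limit, if all $\iota(i)$ have the same fractional part, then
\begin{equation}
R_k^*(p)=\lceil\iota(1)+\Lambda_k(p)+o(1)\rceil-\iota(1),
\label{exact}
\end{equation}
where the $o(1)$ term may have either sign.
\label{red}
\end{theorem}

\begin{IEEEproof}
Let $S\geq 1$ denote the sum in (\ref{allk}).

\textit{Upper bound}: Take $l(i)=\lceil\iota(i)\rceil+r$ with $r=\lceil\lg S\rceil+6k+2$. The product formula gives
$$V(m+r,k)\leq 2^{k-1}(V(m,k)+V(r,k)),$$
and (\ref{gf}) at $x=2^{-1/2}$ gives $V(r,k)\leq 2^{r/2+2k}$. Thus
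$$\sum_iV(l(i),k)2^{-l(i)}\leq 2^{k-1-r}S+2^{3k-1-r/2}\leq\tfrac12.$$
By Theorem~\ref{main}, $R_k^*(p)<r+1\leq\lg S+6k+4$.

\textit{Lower bound}: Feasible vectors satisfy the ordinary Kraft inequality, so $R_k^*(p)\geq 0$. The vector $l(i)=\lceil\iota(i)\rceil+\lceil R_k^*(p)\rceil$ is feasible, and Theorem~\ref{main} gives $S\,2^{-R_k^*(p)-2}\leq 12^k$. This proves (\ref{allk}).

\textit{Fixed $k$}: For real $r\geq 1$, we have $R_k^*(p)\leq r$ exactly when the vector $l_r(i)\definedas\lfloor\iota(i)+r\rfloor$ is feasible. Write $\Lambda$ for $\Lambda_k(p)$, and suppose that $|r-\Lambda|\leq 2$. Then $r\to\infty$, so the least entry of $\boldl_r$ tends to infinity. Also $r=o(H_k(p))$. Since $\iota(i)\leq l_r(i)\leq\iota(i)+r$, Minkowski's inequality gives
$$\sum_ip(i)l_r(i)^{k-1}=(1+o(1))H_k(p)^{k-1}.$$
Together with $p(i)2^{-r}\leq 2^{-l_r(i)}<p(i)2^{1-r}$, this yields
$$(1-o(1))2^{\Lambda-r}\leq K_k(\boldl_r)\leq(1+o(1))2^{\Lambda+1-r}.$$
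For any fixed $\epsilon\in(0,1)$, Theorem~\ref{main} therefore eventually excludes $r=\Lambda-\epsilon$ and allows $r=\Lambda+1+\epsilon$. This proves (\ref{unit}).

If all $\iota(i)$ have the same fractional part, we need only consider $r$ for which $\iota(1)+r$ is an integer. For these, $K_k(\boldl_r)=(1+o(1))2^{\Lambda-r}$, which gives (\ref{exact}).

For the uniform distribution on $n$ symbols, $\iota(1)+\Lambda$ tends to infinity with $n$, while its increments tend to zero. Its fractional parts thus accumulate at every point of $[0,1]$. By (\ref{exact}), both ends of (\ref{unit}) are approached.
\end{IEEEproof}

In particular, the least worst-case number of broadcast bits that determines the minimum of $k$ symbols is, for fixed $k\geq2$ and $n\to\infty$,
$$\left\lceil\lg n+(k-1)\lg\lg n-\lg\big(2^{k-1}(k-1)!\big)+o(1)\right\rceil.$$
The dependence on the largest probability is also quite different from that for one terminal, where the bounds of \cite{Baer08} tend to $0$ and $1$ as $p_{\max}\downarrow 0$. For fixed $k\geq 2$, the same limit gives
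$$R_k^*(p)\geq(k-1)\lg\lg\frac{1}{p_{\max}}-\lg\big(2^{k-1}(k-1)!\big)-o(1),$$
and uniform distributions show that the constant cannot be improved. No finite upper bound in terms of $p_{\max}$ exists, since entropy is unbounded for each $p_{\max}<1$.

We now return to circuits. Number the bit positions of an addition from the most significant, and let $g_i$ and $h_i$ be the generate and propagate signals of position $i$. The carry is
$$F\definedas g_1\vee(h_1\wedge(g_2\vee(h_2\wedge\cdots(g_{n-1}\vee(h_{n-1}\wedge g_n))\cdots))).$$
As in \cite{RSW,BrHe}, these signals are independent variables, and circuits consist of two-input AND and OR gates with unit delay and unrestricted fan-out. As in \cite{HeSp}, both signals of position $i$ arrive at the same integer time $\tau(i)$. Let $D_\opt$ be the earliest time at which such a circuit can output~$F$.

\begin{theorem}
In this model, for all arrival times, with $W$ and $p$ as in (\ref{arrival}),
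$$-3<D_\opt-\lg W-\lg(1+H(p))<5.$$
Uniformly as $H(p)\to\infty$,
$$D_\opt=\lceil\lg W+\lg H(p)-1+o(1)\rceil.$$
\label{adder}
\end{theorem}

\begin{IEEEproof}
A circuit can be unfolded into a formula with the same delay. By \cite{KaWi}, monotone formulas for $F$ correspond to protocols in which one party holds a minterm, the other holds a maxterm, and the two must name a common variable. In neither direction does the correspondence increase the greatest depth at which any variable occurs.

The minterms of $F$ are $\{h_1,\ldots,h_{x_1-1},g_{x_1}\}$ for $x_1\in\X$. The maxterms are $\{g_1,\ldots,g_{x_2},h_{x_2}\}$ for $x_2\in\X$, with $h_n$ omitted. The only common variable is $g_{x_1}$ if $x_1\leq x_2$, and $h_{x_2}$ otherwise. Hence delay $D$ is achievable exactly when a two-terminal code with lengths $D-\tau(i)$ finds the minimum and also tells whether the first terminal holds it.

We have $\iota(i)=\lg W-\tau(i)$, so (\ref{exact}) applies. The codes used for its upper bound identify the holders. This proves the asymptotic formula. For the other bounds, note that lengths $l(i)=\iota(i)+r$ satisfy
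\begin{equation}
\sum_i(l(i)+1)2^{-l(i)}=(1+H(p)+r)2^{-r}.
\label{two}
\end{equation}

\textit{Upper bound}: Take the least $r\geq\lg(1+H(p))+3$ for which $\lg W+r$ is an integer. Then (\ref{two}) is at most $1/2$, because it decreases in $r$ in this range and $x+\lg x+3\leq 4x$ for $x\geq 1$. Apply Lemma~\ref{simple}, and let the first terminal send one more bit to say whether it holds the minimum. The delay is at most $\lg W+r+1$.

\textit{Lower bound}: Let $r=D_\opt-\lg W\geq 0$, and take $b(i)$ from Lemma~\ref{count}. Give a zero probability $1/4$ and a one probability $3/4$. The codewords of that lemma have total probability at most $1$, that is,
$$\sum_i2^{-l(i)}(3/2)^{l(i)}3^{-b(i)}\leq 1.$$
Since $e^x\geq 1+x$,
$$\sum_i2^{-l(i)}\big(1+l(i)\ln\tfrac32-b(i)\ln 3\big)\leq 1.$$
Adding $\ln 3$ times the inequality $\sum_i(b(i)+1)2^{-l(i)}\leq 1$ eliminates $b(i)$. It shows that (\ref{two}) is at most $(1+\ln 3)/\ln\frac32<8$. Thus $r>\lg(1+H(p))-3$.
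\end{IEEEproof}

Every other carry of the addition is a restriction of $F$, so $D_\opt$ is also the optimal delay for computing all the carries. If the two signals of a position arrive at different times, we can give each variable a position of its own and fix its partner to a constant. The upper bounds of Theorem~\ref{adder} then hold with $W$ and $p$ taken over all variables. We do not claim the lower bounds in that setting, or for circuits with negations.

The constructions are explicit. By (\ref{table}) and (\ref{pascal}), a symbol is a candidate at no more than $V(t,k)$ nodes of depth $t$ before the stopping rules apply. For fixed $k$, the codes and circuits can therefore be built with a number of arithmetic operations polynomial in $n$ and $\max_i l(i)$.

Because Theorem~\ref{main} describes the feasible lengths themselves, it applies to other objectives as well. For fixed $d>0$, consider the $d$\textsuperscript{th} exponential redundancy treated in \cite{Baer08},
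$$R^d(\boldl,p)\definedas\frac1d\lg\sum_ip(i)^{1+d}2^{dl(i)}.$$
Let $\phi(i)\definedas(1+\iota(i))^{k-1}$ and $Z\definedas\sum_ip(i)\phi(i)^{d/(1+d)}\geq 1$. The minimum of $R^d$ over $k$-feasible vectors is
$$\frac{1+d}{d}\lg Z+O_{k,d}(1).$$
For the upper bound, take
$$l(i)=\lceil\iota(i)+\lg(Z\phi(i)^{1/(1+d)})+C\rceil.$$
By (\ref{size}), the sum in Lemma~\ref{simple} is $O_k(2^{-C}(1+(C+\lg Z)^{k-1}/Z))$. This is at most $1/2$ for a constant $C$ depending only on $k$, and substitution gives $R^d\leq\frac{1+d}{d}\lg Z+C+1$.

For the lower bound, replace each $l(i)$ of a feasible vector by $\max(l(i),\lceil\iota(i)\rceil)$. This adds at most $2^d$ to $2^{dR^d}$, which was at least $1$, so $R^d$ grows by $O_d(1)$. Theorem~\ref{main} and (\ref{size}) now give $\sum_i\phi(i)2^{-l(i)}=O_k(1)$. The bound then follows from H\"older's inequality,
$$Z^{1+d}\leq 2^{dR^d(\boldl,p)}\Big(\sum_i\phi(i)2^{-l(i)}\Big)^d.$$

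\end{document}
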